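# Sparse Feasible Solutions for Stochastic Strongly Convex Optimization with a Semidefinite Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic strongly convex optimization with an entrywise $\ell_1$ regularizer and a positive semidefinite (PSD) constraint. Proximal steps make the iterates sparse, but the projection that restores feasibility may fill in the zeros. We ask how many nonzero entries a solution needs in order to be both feasible and accurate.

We first show that the best $s$-sparse approximation within the intersection of the unit $\ell_1$ ball and the PSD cone has worst-case Frobenius error $\Theta(s^{-3/8})$, in place of the classical $\Theta(s^{-1/2})$. A deterministic algorithm attains this rate.

We then study the regularized problem. Let $k$ be the squared ratio of the gradient bound to the $\ell_1$ weight, so that $k$ off-diagonal nonzeros suffice without the constraint. With the constraint, we retain the optimal $O(1/T)$ rate using $\min\{(kT)^{4/3},k^2\}$ nonzeros, in any dimension. This number is optimal up to logarithmic factors for $T\ge k^{1/4}\ln^9k$, and up to a constant factor once $T$ exceeds a constant multiple of $\sqrt k$.

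## 1 INTRODUCTION

Many learning problems call for a matrix that is both positive semidefinite and sparse. A distance metric, for example, must be PSD to be valid, and in high dimension it should be sparse to be stored and applied. Each requirement has a simple remedy, namely clipping eigenvalues or thresholding entries. However, each remedy can undo the other.

For a symmetric matrix $A\in\mathbb S^d$, let $|A|_p=(\sum_{i\ne j}|A_{ij}|^p)^{1/p}$, and let $|A|_0$ be the number of nonzero off-diagonal entries. The diagonal is neither penalized nor counted. We study the problem

$$\min_{A\succeq0}\ \Phi(A)=f(A)+\psi(A),\qquad \psi(A)=\frac{\mu_1}{2}\|A\|_F^2+\mu_2|A|_1, \tag{1}$$

where $f$ is convex and is accessed through stochastic subgradients of size at most $G$. Throughout, $k=G^2/\mu_2^2$.

Chen, Yang, Lin, Zhang and Chang [1] use this formulation for sparse large margin nearest neighbor (LMNN) classification. Their Epro-ORDA method replaces the constraint by a penalty inside each epoch, and uses proximal steps to obtain sparse intermediate iterates. Those iterates need not be feasible. The matrix finally returned is a projection onto the feasible set, and it comes with no sparsity guarantee. This raises the following question.

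> How sparse can a feasible solution be, if it is to have the optimal error $O(G^2/(\mu_1T))$?

In this paper we answer the question with a rounding algorithm and matching lower bounds. The table summarizes the results. Here and below, $c$ and $C$ denote positive absolute constants, and $\widetilde\Theta$ hides powers of $\ln k$.

| Quantity | Without the constraint | With $A\succeq0$ |
|---|---|---|
| Error of $s$-sparse approximation within the unit $\ell_1$ ball | $\Theta(s^{-1/2})$ | $\Theta(s^{-3/8})$ |
| Nonzeros needed, $k^{1/4}\ln^9k\le T\le C\sqrt k$ | at most $k$ | $\widetilde\Theta((kT)^{4/3})$ |
| Nonzeros needed, $T\ge C\sqrt k$ | at most $k$ | $\Theta(k^2)$ |

The rounding uses no stochastic gradients, so it can follow Epro-ORDA or any other method with a feasible output. The lower bounds show that sparser solutions do not exist. They therefore apply to every algorithm, however many projections it performs.

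## 2 RELATED WORK

Stochastic methods with few projections were developed in [2] and [1]. Later work obtained the optimal strongly convex rate with a single projection [3], and reduced the number of projections without using a constraint function [4]. These results do not control the support of the output. Dual averaging methods [5, 6] inherit sparsity from their proximal mapping, which under a PSD constraint is no longer an entrywise threshold.

Without the constraint, the trade-off between accuracy and sparsity is classical. By the lemmas of Maurey and Stechkin [7, 8], every point of the unit $\ell_1$ ball is within Euclidean distance $O(s^{-1/2})$ of an $s$-sparse point of that ball. The consequences for convex losses are developed in [9]. Thresholding can destroy positive semidefiniteness, and entrywise maps that preserve it are very restricted [10, 11]. One can threshold to $\sqrt s$ entries and then project, which produces at most $s$ off-diagonal nonzeros and error $O(s^{-1/4})$. We are not aware of an earlier determination of the optimal exponent.

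The closest technical work is spectral sparsification [12], in the general form of de Carli Silva, Harvey and Sato [13]. We use their theorem, together with their device of preserving a linear cost through an extra coordinate. Their results on sparse solutions of semidefinite programs require PSD coefficient matrices, whereas an off-diagonal entry has an indefinite coefficient matrix. Entrywise sparsification with spectral-norm error is studied in [14, 15]. The sparse approximation of the PSD cone in [16] is a different notion, in which only small principal submatrices are constrained.

Finally, $\ell_1$-penalized matrix estimators are known to be block diagonal along the components of a thresholded input [17, 18]. Vu [19] extends this to a class containing the PSD-constrained covariance estimator of [20]. Our Lemma 1 uses this known screening argument.

## 3 SPARSE ROUNDING ALGORITHM

In this section we give an algorithm that sparsifies a PSD matrix without leaving the cone or increasing its $\ell_1$ norm. We then apply it to Eq. (1).

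### 3.1 SETUP AND BACKGROUND

We make the following assumptions.

- **A1.** The function $f:\mathbb S^d\to\mathbb R$ is convex. At any $A$, the oracle returns $g\in\mathbb S^d$ with $\mathrm E[g]\in\partial f(A)$ and $\mathrm E\|g\|_F^2\le G^2$.
- **A2.** The parameters satisfy $\mu_1,\mu_2>0$ and $k\ge1$.

**Remarks** Assumption A1 implies that $f$ is $G$-Lipschitz. The constraint $A\succeq\epsilon I$ of [1] reduces to ours by shifting the diagonal. The shift adds $\mu_1\epsilon\operatorname{tr}A$ to $f$, and so increases $G$ by at most $\mu_1\epsilon\sqrt d$.

To *restrict* a matrix to an index set $I$ means to zero its off-diagonal entries outside $I\times I$. Restriction preserves positive semidefiniteness, because the result is a direct sum of principal submatrices.

**Lemma 1.** *If $f$ is convex and $G$-Lipschitz, the minimizer $A_*$ of Eq. (1) satisfies $\|A_*\|_F\le G/\mu_1$ and $|A_*|_1\le G\sqrt k/\mu_1$. At most $k$ of its rows contain an off-diagonal nonzero. Without the constraint, the minimizer has at most $k$ off-diagonal nonzeros in total.*

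*Proof.* For some $g\in\partial f(A_*)$, the matrix $A_*$ is the unique minimizer of $\langle g,A\rangle+\psi(A)$ over the cone. Differentiating along the ray through $A_*$ gives

$$\mu_1\|A_*\|_F^2+\mu_2|A_*|_1=-\langle g,A_*\rangle\le G\|A_*\|_F,$$

which proves both norm bounds.

At most $k$ off-diagonal entries satisfy $|g_{ij}|>\mu_2$. Let $I$ be the set of their rows. Every off-diagonal entry outside $I\times I$ contributes a nonnegative amount to $\langle g,A\rangle+\psi(A)$. By uniqueness, $A_*$ equals its restriction to $I$. Without the constraint, the same argument applies to each entry separately. ∎

We also use the following published result.

**Fact 1** ([13, Theorem 3]). *Let $M_1,\dots,M_r$ be PSD matrices of order $n$ with sum $M$, and let $\eta\in(0,1)$. A deterministic algorithm finds, in $O(rn^3/\eta^2)$ time, weights $y_e\ge0$ with $O(n/\eta^2)$ nonzeros such that $M\preceq\sum_ey_eM_e\preceq(1+\eta)M$.*

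### 3.2 MAIN ALGORITHM

To apply Fact 1, we complete each pair of off-diagonal entries to a PSD $2\times2$ block. There is freedom in how the two diagonal entries of a block are chosen. The right choice makes the error depend on the $\ell_{4/3}$ norm.

**Lemma 2.** *Let $E\in\mathbb S^n$ have zero diagonal, and let $s>0$. One can compute $\widetilde E\succeq E$, with off-diagonal support contained in that of $E$, such that*

$$|\widetilde E|_0\le s,\qquad |\widetilde E|_1\le|E|_1,\qquad \|\widetilde E-E\|_F\le C\sqrt{n/s}\;|E|_{4/3}.$$

*Proof.* Let $\rho_i=\sum_j|E_{ij}|^{4/3}$. For $i<j$ with $E_{ij}\ne0$, let $M^{ij}$ be supported on rows and columns $\{i,j\}$, where it equals

$$\begin{pmatrix}|E_{ij}|(\rho_j/\rho_i)^{1/4}&E_{ij}\\E_{ij}&|E_{ij}|(\rho_i/\rho_j)^{1/4}\end{pmatrix}\succeq0.$$

The sum of these matrices is $M=D+E$, with $D$ diagonal. Reversing the off-diagonal signs shows that $D-E\succeq0$, and hence $0\preceq M\preceq2D$. For $\rho_i>0$, Hölder's inequality gives

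$$D_{ii}=\rho_i^{-1/4}\sum_j|E_{ij}|\rho_j^{1/4}\le\rho_i^{1/2}\Big(\sum_j\rho_j\Big)^{1/4}.$$

The other diagonal entries vanish, so $\|D\|_F\le(\sum_j\rho_j)^{3/4}=|E|_{4/3}$.

Set $\eta=C_0\sqrt{n/s}$ for a sufficiently large constant $C_0$. If $\eta\ge1$, take $\widetilde E=D$. Then $0\preceq\widetilde E-E\preceq2D\preceq 2\eta D$.

If $\eta<1$, apply Fact 1 to the matrices $M^{ij}\oplus|E_{ij}|$ of order $n+1$, and divide the weights by $1+\eta$. The matrix $\widetilde M=\sum y_{ij}M^{ij}$ then satisfies

$$(1-\eta)M\preceq\widetilde M\preceq M,\qquad|\widetilde M|_0\le s,\qquad|\widetilde M|_1\le|E|_1,$$

where the last inequality comes from the extra coordinate. Take $\widetilde E=\widetilde M-(1-2\eta)D$. Then $\widetilde E-E=\widetilde M-M+2\eta D$.

In both cases $0\preceq\widetilde E-E\preceq2\eta D$. Monotonicity of eigenvalues gives $\|\widetilde E-E\|_F\le2\eta\|D\|_F$. ∎

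> **Algorithm 1** Sparsify$(A,s)$
>
> 1. Let $I$ consist of the $\lceil s^{3/4}\rceil$ rows with the largest positive sums $r_i=\sum_{j\ne i}|A_{ij}|$, or of all rows with $r_i>0$ if there are fewer.
> 2. Let $A'$ be the restriction of $A$ to $I$.
> 3. Let $E$ consist of the off-diagonal entries of $A'$ of magnitude at most $2|A|_1/s$.
> 4. Compute $\widetilde E$ by Lemma 2, on the index set $I$ and with budget $s/2$.
> 5. **Output** $B=A'-E+\widetilde E$.

**Theorem 1.** *Let $A\succeq0$ have off-diagonal nonzeros in $n$ rows, and let $s\ge1$. Using polynomially many real arithmetic operations, Algorithm 1 returns $B\succeq0$ with $|B|_0\le s$, $|B|_1\le|A|_1$ and*

$$\|B-A\|_F\le C\,|A|_1\min\{s^{-3/8},\ \sqrt n\,s^{-3/4}\}.$$

*The off-diagonal support of $B$ is contained in that of $A$.*

*Proof.* Let $L=|A|_1$. If $|A|_0\le s$, we may simply return $A$. Otherwise $L>0$ and $s<n^2$, so the call to Fact 1 takes polynomial time.

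We have $B\succeq A'\succeq0$, and $A'-E$ has at most $s/2$ off-diagonal nonzeros. The claims on the support and on $|B|_1$ now follow from Lemma 2. Since $|E|_{4/3}^{4/3}\le(2L/s)^{1/3}L$, that lemma also gives

$$\|B-A'\|_F\le CL\sqrt{|I|}\,s^{-3/4}.$$

If $n\le\lceil s^{3/4}\rceil$, then $A'=A$ and $|I|=n$, and the bound follows. Otherwise $|I|=\lceil s^{3/4}\rceil$, and $r_i\le L/|I|$ for $i\notin I$. Hence

$$\|A'-A\|_F^2\le2\sum_{i\notin I}r_i^2\le2L^2/|I|.$$

Both errors are then $O(Ls^{-3/8})$, which is the smaller term of the minimum in this case. ∎

**Remark** The weights in Lemma 2 matter. If both diagonal entries of each block were $|E_{ij}|$, as in a graph Laplacian, the same argument would give the error $O(L|I|/s+L/\sqrt{|I|})$. The best choice of $|I|$ would then yield only $O(Ls^{-1/3})$.

### 3.3 A REGULARIZED VARIANT

An approximate solution of Eq. (1) need not have the structure described in Lemma 1. We therefore replace it by the exact minimizer of an upper model of $\Phi$, and then sparsify. The first step is a single convex program that does not involve $f$. As is customary for projections, we assume that it is solved exactly.

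> **Algorithm 2** Round$(\bar A,T)$
>
> 1. Compute $\widehat A=\arg\min_{A\succeq0}\ G\|A-\bar A\|_F+\psi(A)$.
> 2. **Output** $B=\text{Sparsify}(\widehat A,(kT)^{4/3})$.

**Theorem 2.** *Under Assumptions A1 and A2, for every $\bar A\succeq0$ and $T\ge1$, Algorithm 2 returns $B\succeq0$ with*

$$|B|_0\le\min\{(kT)^{4/3},k^2\},\qquad\Phi(B)\le\Phi(\bar A)+\frac{CG^2}{\mu_1T}.$$

*Proof.* By the Lipschitz property and the definition of $\widehat A$,

$$\Phi(\widehat A)\le f(\bar A)+G\|\widehat A-\bar A\|_F+\psi(\widehat A)\le\Phi(\bar A).$$

The function $G\|\cdot-\bar A\|_F$ is convex and $G$-Lipschitz, so Lemma 1 applies to $\widehat A$. In particular $|\widehat A|_0\le k^2$. Theorem 1 gives the sparsity bound, together with

$$\delta:=\|B-\widehat A\|_F\le C\,\frac{G\sqrt k}{\mu_1}\cdot\frac{\sqrt k}{kT}=\frac{CG}{\mu_1T}.$$

Finally, $|B|_1\le|\widehat A|_1$ and $\mu_1\|\widehat A\|_F\le G$ imply $\Phi(B)-\Phi(\widehat A)\le2G\delta+\mu_1\delta^2/2$. ∎

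**Remark** The guarantee is deterministic, so it preserves bounds in expectation and with high probability. Weighted dual averaging uses $T$ stochastic gradients to produce $\bar A\succeq0$ with

$$\mathrm E[\Phi(\bar A)]-\Phi(A_*)\le\frac{2G^2}{\mu_1(T+1)} \tag{2}$$

(the standard proof is recalled in the Supplemental Materials). The optimal rate is therefore attained by a feasible matrix with the sparsity of Theorem 2.

## 4 LOWER BOUNDS

In this section we construct PSD matrices that resist sparse approximation. We then realize them inside minimizers of Eq. (1).

### 4.1 A FAMILY OF HARD MATRICES

Let $m\le a\le b$ be powers of two, and set

$$\theta=\min\{\sqrt m,\ 4\sqrt{\ln(2b)}\}\ge1.$$

Let $R$ be an $m\times m$ Hadamard matrix with rows $R_h$. Call a $b\times m$ matrix *incoherent* if any two distinct rows have inner product at most $\theta\sqrt m$ in absolute value.

We need a sign matrix with a robustness property, in the spirit of matrix rigidity [21]. The following lemma is proved in the Supplemental Materials. It is trivial for $m=1$, which is the only case needed for the exponent $3/8$.

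**Lemma 3.** *There is an incoherent $W\in\{\pm1\}^{b\times m}$, with rows $W_j$, such that:*

1. *$|\langle W_j,R_h\rangle|\le\theta\sqrt m$ for all $j$ and $h$;*
2. *for every set $K$ of at most $bm/256$ positions, some incoherent $Y\in\{0,\pm1\}^{b\times m}$ vanishes on $K$ and satisfies $\langle Y,W\rangle\ge bm/4$.*

Take disjoint index classes $I_1,I_2,I_3$ of sizes $m,a,b$. Split $I_2$ into $m$ groups of size $a/m$. Let $H$ be the Gram matrix of the following vectors in $\mathbb R^m$:

$$v_h=\frac{R_h}{m}\quad(h\in I_1),\qquad v_i=\frac{\sqrt m}{a}e_t\quad(i\text{ in group }t),\qquad v_j=\frac{W_j}{b}\quad(j\in I_3).$$

For $m=1$ we may take $H=vv^\top$ with $v=(1,\mathbf 1_a/a,\mathbf 1_b/b)$.

The block $I_2\times I_2$ has $a^2/m$ nonzero entries, each equal to $m/a^2$. Writing $\nu(i)$ for the size of the class containing $i$, every other off-diagonal entry satisfies

$$|H_{ij}|\le\frac{\theta\sqrt m}{\nu(i)\nu(j)}. \tag{3}$$

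We also have

$$|H|_1\le8\theta\sqrt m,\qquad\operatorname{tr}H\le3,\qquad\|H\|_F\le4\theta/\sqrt m. \tag{4}$$

The first two bounds follow by summing entries. For the third, note that $\|H\|_F=\|\sum_iv_iv_i^\top\|_F$. The three classes contribute at most $m^{-1/2}$, $\sqrt m/a$ and $mb^{-3/2}+\theta\sqrt m/b$ to this norm.

The matrix $H$ has $a$ null vectors supported on $I_1\cup I_2$. A nearby PSD matrix must almost annihilate them. The next lemma shows that it cannot do so if most of the block $I_2\times I_3$ is missing.

**Lemma 4.** *Every $B\succeq0$ with $|B|_0\le ab/1024$ satisfies*

$$\|B-H\|_F\ge\min\left\{\frac1{8\sqrt b},\ \frac{m}{256\,a^{3/2}\,(2+\theta|B|_1/\sqrt m)}\right\}.$$

*Proof.* Let $X=B-H$ and $\delta=\|X\|_F$, and assume that $\delta\le1/(8\sqrt b)$. Define

$$p_t=\frac{\sqrt m}{a}\sum_{h\in I_1}R_{ht}e_h,\qquad z_i=e_i-p_t\quad(i\text{ in group }t).$$

Since $R^\top R=mI$, we have $Hz_i=0$, and the vectors $p_t$ are orthogonal with norm $m/a$. Moreover,

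$$\sum_{i\in I_2}z_iz_i^\top\preceq2\sum_{i\in I_2}e_ie_i^\top+\frac{2a}{m}\sum_tp_tp_t^\top\preceq2I.$$

The left side has rank at most $a$, so its Frobenius norm is at most $2\sqrt a$. Therefore

$$\sum_{i\in I_2}z_i^\top Bz_i=\sum_{i\in I_2}z_i^\top Xz_i\le2\sqrt a\,\delta,$$

and every term of the first sum is nonnegative.

Choose one index $i_t$ uniformly from each group, and let $K=\{(j,t):j\in I_3,\ B_{i_tj}\ne0\}$. Then $\mathrm E|K|\le bm/1024$. By Markov's inequality, some choice satisfies both

$$|K|\le\frac{bm}{256},\qquad\sum_tz_{i_t}^\top Bz_{i_t}\le\frac{4m\delta}{\sqrt a}. \tag{5}$$

Take $Y$ from Lemma 3, and regard its columns $y_t$ as vectors supported on $I_3$. By the definition of $K$, we have $e_{i_t}^\top By_t=0$. Using $Hp_t=He_{i_t}$, we obtain

$$\begin{aligned}
-\sum_tz_{i_t}^\top By_t&=\sum_te_{i_t}^\top Hy_t+\sum_tp_t^\top Xy_t\\
&\ge\frac{\sqrt m}{ab}\langle W,Y\rangle-\delta\,\frac ma\|Y\|_F\ \ge\ \frac{m^{3/2}}{8a}.
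\end{aligned}\tag{6}$$

The last step uses $\langle W,Y\rangle\ge bm/4$ and $\|Y\|_F\le\sqrt{bm}$.

The trace of $B$ on $I_3$ is at most $m/b+\sqrt b\,\delta\le2$. Since $Y$ is incoherent,

$$\sum_ty_t^\top By_t\le2m+\theta\sqrt m\,|B|_1. \tag{7}$$

The Cauchy–Schwarz inequality for the PSD form $B$, combined with Eqs. (5)–(7), gives

$$\frac{m^3}{64a^2}\le\frac{4m\delta}{\sqrt a}\big(2m+\theta\sqrt m\,|B|_1\big).$$

Rearranging proves the lemma. ∎

### 4.2 THE OPTIMAL EXPONENT

Let $\mathcal K_d=\{A\in\mathbb S^d:A\succeq0,\ |A|_1\le1\}$, and define

$$\sigma(s,d)=\sup_{A\in\mathcal K_d}\ \min_{B\in\mathcal K_d,\ |B|_0\le s}\|B-A\|_F.$$

**Theorem 3.** *Let $s\ge1$.*

1. *If $d\ge Cs^{3/4}$, then $\sigma(s,d)=\Theta(s^{-3/8})$.*
2. *If $s\le cd^2$, then $\sigma(s,d)\ge c\min\{s^{-3/8},\sqrt d\,s^{-3/4}\}/\ln^{3/2}(2d)$.*
3. *If $d\ge Cs^{4/5}$, some $A\in\mathcal K_d$ is at distance at least $cs^{-2/5}$ from every PSD matrix $B$ with $|B|_0\le s$, whatever the value of $|B|_1$.*

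*Proof.* The upper bound in part 1 is Theorem 1. For the lower bounds we use $A=H/(8\theta\sqrt m)$, padded with zeros to order $d$. This matrix lies in $\mathcal K_d$ by Eq. (4). Given an approximant, we pass to its principal submatrix on $I_1\cup I_2\cup I_3$ and multiply by $8\theta\sqrt m$.

Suppose that $a=mq$ and $b=mq^3$ for a power of two $q$. Then $m/a^{3/2}=b^{-1/2}$ and $ab=b^2/q^2$. If $3b\le d$ and $b^2/q^2\ge1024s$, Lemma 4 gives

$$\sigma(s,d)\ge\frac{c}{\theta^3\sqrt{bm}}=\frac{c\,q^{3/2}}{\theta^3b}. \tag{8}$$

For part 1, take $m=1$, so that $\theta=1$. Let $q$ be the least power of two with $q^4\ge1024s$. Eq. (8) gives $\sigma(s,d)\ge cq^{-3/2}\ge cs^{-3/8}$.

For part 2, we may assume that $d<Cs^{3/4}$. Let $b$ be the largest power of two with $3b\le d$. Let $q$ be the largest power of two not exceeding $\min\{b^{1/3},b/(32\sqrt s)\}$, which is at least $1$ because $s\le cd^2$. With $m=b/q^3$, Eq. (8) gives

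$$\sigma(s,d)\ge c\,\theta^{-3}\min\{b^{-1/2},\sqrt b\,s^{-3/4}\}.$$

The claim follows from $d/6<b<Cs^{3/4}$.

For part 3, take $m=1$ and $b=a^4$, where $a$ is the least power of two with $a^5\ge1024s$. If $|B|_0\le s$ and $\|B-H\|_F\le a^{-2}$, then

$$|B|_1\le|H|_1+\sqrt s\,a^{-2}\le8+\sqrt a.$$

Lemma 4 then gives $\|B-H\|_F\ge ca^{-2}$. So in every case $\|B-H\|_F\ge cs^{-2/5}$. ∎

**Remark** Firstly, consider minimizing a $G$-Lipschitz convex loss over $\{A\succeq0:|A|_1\le L\}$. Part 1, applied to the losses $G\|\cdot-A\|_F$, shows that a small error $\varepsilon$ requires $\Theta((GL/\varepsilon)^{8/3})$ nonzeros in the worst case. Without the cone, $O((GL/\varepsilon)^2)$ suffice. Secondly, part 2 shows that Theorem 1 has the right dependence on the dimension, up to a logarithmic factor. Finally, part 3 shows that the classical rate $s^{-1/2}$ cannot be recovered even by leaving the $\ell_1$ ball.

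### 4.3 THE REGULARIZED PROBLEM

The $\ell_1$ penalty discourages small entries, so it is not obvious that a hard matrix can occur in a minimizer. The next lemma shows that the cone can force any number of positive entries. Only the negative entries and the diagonal draw on the gradient budget. We write $J$ for the all-ones matrix.

**Lemma 5.** *Let $A_0\succeq0$ have order $d$ and $N_-$ negative entries. Suppose that $A_0\mathbf 1=0$, $d+4N_-\le k/9$ and $\mu_1\|A_0\|_F\le G/3$. Then there is a convex $G$-Lipschitz $f$ for which $A_0$ minimizes Eq. (1). Moreover, every $B\succeq0$ with gap $\Delta=\Phi(B)-\Phi(A_0)$ satisfies*

$$\|B-A_0\|_F\le3\Delta/G,\qquad|B|_1\le|A_0|_1+\Delta/\mu_2.$$

*Proof.* Let $\Sigma$ have zero diagonal, with $\Sigma_{ij}=-1$ where $A_0$ is negative and $\Sigma_{ij}=1$ at the other off-diagonal positions. Then $\langle\Sigma,A_0\rangle=|A_0|_1$ and

$$\mu_2\|J-\Sigma\|_F=\mu_2\sqrt{d+4N_-}\le G/3.$$

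Hence the convex function

$$f(A)=\langle\mu_2(J-\Sigma)-\mu_1A_0,A\rangle+\frac G3\|A-A_0\|_F$$

is $G$-Lipschitz. Since $\langle J,A_0\rangle=0$, we have

$$\Delta=\mu_2\langle J,B\rangle+\mu_2\big(|B|_1-\langle\Sigma,B\rangle\big)+\frac{\mu_1}2\|B-A_0\|_F^2+\frac G3\|B-A_0\|_F.$$

All four terms are nonnegative, which proves optimality and the first bound. The first two terms add up to

$$\mu_2(|B|_1-|A_0|_1)+\mu_2\langle J-\Sigma,B-A_0\rangle.$$

The second summand is at least $-\frac G3\|B-A_0\|_F$, which proves the second bound. ∎

To use Lemma 5, we hide the signs of $H$ under a matrix that annihilates $\mathbf 1$ and is positive in almost every position. The following lemma supplies such a matrix (see the Supplemental Materials for the proof).

**Lemma 6.** *Let $n=4^\ell$ with $\ell\ge1$. Take an index set consisting of levels of sizes $2^\ell,2^{\ell+1},\dots,n$, and let $u_i$ be the reciprocal of the size of the level containing $i$. There is $Q=uu^\top+Q'\succeq0$ such that $Q\mathbf 1=0$, the matrix $Q'$ has at most $C\ell n$ nonzero entries, and*

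$$\|Q\|_F\le C\ell^{7/2}/\sqrt n,\qquad\sum_{i,j}|Q_{ij}|\le C\ell^4.$$

Let $S(k,T)$ be the least $s$ such that every instance of Eq. (1), in every dimension, has a feasible $B$ with $|B|_0\le s$ and gap at most $G^2/(\mu_1T)$. By scaling, this quantity depends only on $k$ and $T$. Theorem 2, applied with $\bar A=A_*$ and a constant multiple of $T$, gives

$$S(k,T)\le\min\{C(kT)^{4/3},k^2\}.$$

**Theorem 4.** *Let $k$ exceed a sufficiently large absolute constant.*

1. *If $T\ge C\sqrt k$, then $S(k,T)\ge ck^2$.*
2. *If $T\ge k^{1/4}\ln^9k$, then $S(k,T)\ge c\min\{(kT)^{4/3},k^2\}/\ln^{14}k$.*

*Proof of part 1.* Let $n$ be the largest even integer not exceeding $k/117$. There is an absolute constant $\lambda$ such that, for every large even $n$, some 3-regular graph on $n$ vertices has a Laplacian $\mathcal L$ with $\lambda\mathcal L\succeq I-J/n$ [22]. Set

$$A_0=\tau(\lambda\mathcal L-I+J/n),\qquad\tau=\frac{G}{18\lambda\mu_1\sqrt n}.$$

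Then $0\preceq A_0\preceq6\lambda\tau I$, $A_0\mathbf 1=0$ and $N_-\le3n$, so Lemma 5 applies.

The matrix $A_0$ has $n^2-4n$ off-diagonal entries equal to $\tau/n$. Any $B$ with $|B|_0\le n^2/4$ misses at least $n^2/4$ of them, so $\|B-A_0\|_F\ge\tau/2$. If $B$ is feasible, its gap is at least $G\tau/6$. This exceeds $G^2/(\mu_1T)$ when $T\ge108\lambda\sqrt k$. ∎

*Proof of part 2.* The small constants $c_1,c_2,c_3$ below are chosen in this order.

*Parameters.* Let $n=4^\ell$ be the largest power of four not exceeding $c_1k/\ln k$, and let $b=n/4$. Then $\ell\le\ln k$ and $k\le C\ell n$. Let $q\ge1$ be the least power of two for which $m=b/q^3$ satisfies

$$m\le c_3T^2/\ell^{18}, \tag{9}$$

and set $a=mq$. For large $k$, the assumption on $T$ gives

$$m\ge\min\{b,\ c_3T^2/(8\ell^{18})\}\ge\sqrt n/4. \tag{10}$$

We also have $\theta\le C\sqrt\ell$.

*The instance.* By Eq. (10), the matrix $Q$ of Lemma 6 has levels of sizes $4m$, $4a$ and $4b$. Place $I_1,I_2,I_3$ in these levels. They can be placed disjointly even if some of the levels coincide. Extend $H$ by zeros, and define

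$$A_1=16\theta\sqrt m\;Q\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}+H\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

This matrix is PSD, has order at most $4n$, and annihilates $\mathbf 1$.

By Eq. (3), the $2\times2$ block $(i,j)$ of $A_1$ is nonnegative unless $i=j$, or $Q'_{ij}\ne0$, or $i$ and $j$ lie in the same group of $I_2$. The last case covers $a^2/m\le n$ pairs. Thus $A_1$ has at most $C\ell n$ negative entries. Lemma 6 and Eqs. (4) and (10) also give

$$\|A_1\|_F\le C\ell^4\sqrt{m/n},\qquad|A_1|_1\le C\ell^{9/2}\sqrt m.$$

For small $c_1$ and $c_2$, Lemma 5 therefore applies to

$$A_0=\tau A_1,\qquad\tau=\frac{c_2G}{\mu_1\ell^4}\sqrt{n/m}.$$

*Reduction to Lemma 4.* Let $B\succeq0$ have gap at most $G^2/(\mu_1T)$. Let $P$ consist of the columns of $I\otimes(\tfrac12,-\tfrac12)^\top$ indexed by $I_1\cup I_2\cup I_3$. Then $P^\top A_1P=H$.

The map $X\mapsto P^\top XP$ preserves positive semidefiniteness, and it increases none of $\|\cdot\|_F$, $|\cdot|_1$ and $|\cdot|_0$. By Lemma 5, the matrix $B'=P^\top BP/\tau$ satisfies

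$$\|B'-H\|_F\le\frac{C\ell^4}{T}\sqrt{m/n},\qquad|B'|_1\le|A_1|_1+\frac{C\ell^4}{T}\sqrt{km/n}\le C\ell^{9/2}\sqrt m.$$

Suppose that $|B|_0\le ab/1024$. Since $m/a^{3/2}=b^{-1/2}$, Lemma 4 gives $\|B'-H\|_F\ge c\ell^{-5}n^{-1/2}$. Comparing the two bounds yields $T\le C\ell^9\sqrt m$, with $C$ independent of $c_3$. For small $c_3$, this contradicts Eq. (9).

Hence $|B|_0>ab/1024=b^{4/3}m^{2/3}/1024$. Eq. (10) and $b\ge ck/\ln k$ complete the proof. ∎

## 5 AN EXAMPLE OF ROUNDING FOR SPARSE LMNN

We return to the formulation of [1]. Its loss is

$$f(A)=\kappa\,\mathrm E\big[\,1+\|x_1-x_2\|_A^2-\|x_1-x_3\|_A^2\,\big]_++(1-\kappa)\langle A,\Lambda\rangle,$$

where $\kappa\in(0,1)$ and the expectation is over training triplets. We take $\Lambda$ to be the average of $(x_1-x_2)(x_1-x_2)^\top$ over neighboring pairs.

Suppose that every example has Euclidean norm at most $r$. Each such outer product then has Frobenius norm at most $4r^2$. Sampling one triplet therefore satisfies Assumption A1 with $G=8r^2$, which gives $k=64r^4/\mu_2^2$.

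Applying Algorithm 2 to the output of Epro-ORDA yields a PSD metric whose off-diagonal part involves at most $k$ features and at most $\min\{(kT)^{4/3},k^2\}$ entries. The objective increases by $O(r^4/(\mu_1T))$. None of these bounds depends on $d$. The lower bounds of Section 4 concern the full class in Assumption A1, and we do not claim that triplet losses attain them.

## 6 CONCLUSIONS

We determined how much sparsity is lost to a semidefinite constraint. The exponent of sparse approximation in the $\ell_1$ ball falls from $1/2$ to exactly $3/8$. For the regularized problem, the number of nonzeros needed at the optimal rate grows from $k$ to about $(kT)^{4/3}$, and saturates at $\Theta(k^2)$.

Two cases remain open. We have not matched the upper bound on $S(k,T)$ for $T<k^{1/4}\ln^9k$. In addition, when the approximant may have arbitrarily large $\ell_1$ norm, our results only place the exponent between $3/8$ and $2/5$.

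## SUPPLEMENTAL MATERIALS

### Proof of Lemma 3

If $\theta=\sqrt m$, all the inner product conditions hold automatically. Any $W$ then works, with $Y$ obtained by zeroing $W$ on $K$.

Otherwise $\theta=4\sqrt{\ln(2b)}$ and $m>11$. Let $N=bm>121$, and draw $W$ uniformly. By Hoeffding's inequality, a sum of at most $m$ independent signs exceeds $\theta\sqrt m$ in absolute value with probability at most $2(2b)^{-8}$. A union bound over at most $2b^2$ inner products shows that $W$ is incoherent and satisfies property 1 with probability at least $63/64$.

Fix $K$, and let $\mathcal G_K$ be the set of sign matrices that are incoherent after being zeroed on $K$. The same estimate gives $\Pr(\mathcal G_K)\ge1/2$. Concentration on the cube [23, Section 2.1] states that, in Hamming distance,

$$\Pr\big(\operatorname{dist}(W,\mathcal G_K)\ge t\big)\le e^{-t^2/N}/\Pr(\mathcal G_K).$$

For $t=N/4$, the right side is at most $2e^{-N/16}$. There are at most $(256e)^{N/256}\le e^{N/32}$ admissible sets $K$. Hence $W$ is within distance $N/4$ of every $\mathcal G_K$, except with probability at most $2e^{-N/32}<1/2$.

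Fix a $W$ for which both events hold. Given $K$, take a nearest element of $\mathcal G_K$ and zero it on $K$. The result $Y$ is incoherent, and $\langle Y,W\rangle\ge N-N/2-N/256\ge N/4$. ∎

### Proof of Lemma 6

Take the complete 4-ary tree of depth $\ell$, with root $o$. For a node $\alpha$, write $|\alpha|$ for its depth and $\alpha^-$ for its parent. Give $\alpha$ its own block of $2^{\ell-|\alpha|}$ indices. Depth $t$ then carries $2^{\ell+t}$ indices, as required.

Let $\bar x_\alpha$ be the mean of a vector $x$ over the block of $\alpha$, and define

$$\mathcal E(x)=\sum_{\alpha\ne o}4^{-|\alpha|}(\bar x_\alpha-\bar x_{\alpha^-})^2,\qquad\mathcal V(x)=\min_{z\in\mathbb R}\sum_\alpha4^{-|\alpha|}(\bar x_\alpha-z)^2.$$

We compare these forms by the usual path argument [24]. By Cauchy–Schwarz, $(\bar x_\alpha-\bar x_o)^2$ is at most $\ell$ times the sum of the squared increments along the path from $o$ to $\alpha$. A node at depth $t'\le t$ has $4^{t-t'}$ descendants at depth $t$. Hence

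$$\sum_{|\alpha|=t}4^{-t}(\bar x_\alpha-\bar x_o)^2\le\ell\,\mathcal E(x).$$

Summing over $t=1,\dots,\ell$ gives $\mathcal V\le\ell^2\mathcal E$. The symmetric matrix $Q$ defined by

$$x^\top Qx=(\ell+1)\big(\ell^2\mathcal E(x)-\mathcal V(x)\big)$$

is therefore PSD. The form vanishes at $\mathbf 1$, so $Q\mathbf 1=0$.

Since $\sum_\alpha4^{-|\alpha|}=\ell+1$ and $\sum_\alpha4^{-|\alpha|}\bar x_\alpha=u^\top x$, we have $Q=uu^\top+Q'$, where

$$x^\top Q'x=(\ell+1)\Big(\ell^2\mathcal E(x)-\sum_\alpha4^{-|\alpha|}\bar x_\alpha^2\Big).$$

The matrix $Q'$ couples two indices only if they lie in the same block or in the blocks of a parent and its child. Each depth contributes at most $5n$ such entries. A block at depth $t$ has squared size $n4^{-t}$, so each entry has magnitude at most $C\ell^3/n$. The norm bounds now follow from $\|u\|_2^2\le2/\sqrt n$ and $\sum_iu_i=\ell+1$. ∎

### Proof of Eq. (2)

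This is the standard dual averaging argument; see [5, 6]. Let $w_t=t(t+1)/2$, and let $A_t$ minimize

$$\sum_{j<t}j\langle g_j,A\rangle+w_t\psi(A)$$

over $A\succeq0$, where $g_j$ is the stochastic subgradient at $A_j$. Put $h_t=t(\langle g_t,\cdot\rangle+\psi)$ and $m_t=\min_{A\succeq0}\sum_{j\le t}h_j(A)$, with $m_0=0$.

The function minimized by $A_t$ is $\mu_1w_t$-strongly convex, and it differs from $\sum_{j\le t}h_j$ by $t\langle g_t,\cdot\rangle$. Thus

$$m_t\ge\sum_{j\le t}h_j(A_t)-\frac{t^2\|g_t\|_F^2}{2\mu_1w_t}\ge m_{t-1}+h_t(A_t)-\frac{\|g_t\|_F^2}{\mu_1}.$$

Sum over $t$, use $m_T\le\sum_th_t(A_*)$, and take expectations. Convexity of $f$ gives

$$\sum_{t=1}^Tt\,\mathrm E[\Phi(A_t)-\Phi(A_*)]\le TG^2/\mu_1.$$

Eq. (2) follows for $\bar A=\sum_ttA_t/w_T$ by Jensen's inequality. ∎
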